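# Tracking with FADO: The Exact Order of the Number of False Alarms

Claude

*Autonomous unpublished manuscript*

## Abstract

The FADO detector of Pelckmans raises an alarm when a transaction leaves a ball of radius $\epsilon$. If normal transactions stay within $\epsilon-\mu$ of a fixed centre, it raises boundedly many false alarms, in any dimension. We determine how far this guarantee extends to a centre that follows an unknown non-explosive linear recurrence of order $k$. For a fixed ratio $\mu/\epsilon\in(1/2,1)$ and dimension $n\ge\min\{k,\ln T\}$, the minimax number of false alarms among $T$ transactions has order

$$\min\Big\{T,\ k^2\ln\Big(2+\frac{\min\{k,\ln T\}}{\ln k}\Big)\Big\}.$$

In particular, the best bound that is free of horizon and dimension is $\Theta(k^2\ln k)$. The lower bound holds even for randomised detectors that know the recurrence. It comes from a Cantor-like set of frequencies, whereas polynomial trends cost only $\Theta(k^2)$. A single deterministic detector attains the bound at every horizon, by means of a new estimate for one-sided reproducing filters.

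## 1 Introduction

Deterministic detection asks for guarantees that hold on every stream of data. In the setting of Pelckmans [1], *transactions* $\mathbf y_1,\mathbf y_2,\ldots\in\mathbb R^n$ arrive without labels and are judged as in Algorithm 1.

> **Algorithm 1: Detection with radius $\epsilon$.** For $t=1,2,\ldots$
> 1. Choose a centre $\mathbf w_{t-1}$ from $\mathbf y_1,\ldots,\mathbf y_{t-1}$.
> 2. Receive $\mathbf y_t$, and raise an alarm if $\|\mathbf y_t-\mathbf w_{t-1}\|\ge\epsilon$.

FADO moves its centre a short step towards each flagged transaction. When all transactions lie within Euclidean distance $\epsilon-\mu$ of one point, Theorem 1 of [1] bounds its false alarms independently of the horizon and the dimension. The case study of [1], however, concerns moving images, and tracking is left there as an open direction.

We study centres that move by a law. Call $(\bar{\mathbf w}_t)_{t\ge1}$ a *track* of the real polynomial

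$$a(z)=1+a_1z+\dots+a_kz^k=\prod_{j=1}^k(1-\rho_jz),\qquad |\rho_j|\le1,$$

if $\bar{\mathbf w}_t+a_1\bar{\mathbf w}_{t-1}+\dots+a_k\bar{\mathbf w}_{t-k}=0$ for all $t>k$. The fixed centre of [1] is the case $a=1-z$. Other tracks are polynomial trends, damped or undamped oscillations, and their sums and products. No bound is placed on the size or speed of a track.

A stream is *normal* if $\|\mathbf y_t-\bar{\mathbf w}_t\|\le\epsilon-\mu$ for all $t$, for some track of order $k$. Let $m^*(k,n,T)$ be the least number of alarms among the first $T$ transactions that a detector can guarantee on all normal streams. We fix $\mu/\epsilon\in(1/2,1)$; Section 3 explains why a large margin is assumed. Theorems 1 and 3 show that for $k\ge2$ and $n\ge\min\{k,\ln T\}$,

$$m^*(k,n,T)=\Theta\Big(\min\Big\{T,\ k^2\ln\Big(2+\frac{\min\{k,\ln T\}}{\ln k}\Big)\Big\}\Big).\tag{1}$$

Thus there are three phases.

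- Up to a time of order $k^2$, every transaction can be made a false alarm.
- At all horizons polynomial in $k$, the count stays of order $k^2$.
- After that it grows by order $k^2$ per squaring of the horizon, until it saturates at order $k^2\ln k$.

Three lines of earlier work are close to this problem. The first charges a learner for the distance travelled by its target [2]. Such bounds grow linearly in $T$ even for a periodic centre.

The second concerns marginally stable linear systems with adversarial noise. It includes prefiltered least squares [3] and regret bounds for prediction [4, 5]. These results control estimation error or cumulative loss, rather than the number of errors above a fixed radius.

The third and closest studies the same signals in Gaussian noise, through filters $\phi$ that reproduce every track. Ostrovsky, Harchaoui, Juditsky and Nemirovski [6, Theorem 4.1] obtain one-sided filters of length $L$ with $L\|\phi\|_2^2=O(k^2\ln(kL))$ when all $|\rho_j|=1$. Ostrovskii [7] treats $|\rho_j|\le1$ and shows that polynomial trends force $L\|\phi\|_2^2$ to be of order at least $k^2$. In a perceptron argument, such filters cost at least order $k^2$ per doubling of the horizon. Theorem 2 gets past this barrier by setting aside a part of the filter with $\ell_1$-norm close to one. The remainder costs only $O(k^2)$ per squaring of the horizon.

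Section 2 proves (1). Section 3 looks at polynomial trends, and Section 4 lists what remains open.

## 2 Detection with a Moving Centre

The analysis has three steps.

1. We construct tracks that stay hidden in the noise until a chosen time. This gives the lower bound.
2. We construct filters for a given recurrence.
3. We combine the filters with a FADO-type update, and aggregate over recurrences.

Rescale so that $\epsilon-\mu=1$; then $\epsilon>2$. Positive constants $c,C$ depend only on $\epsilon$ and may change from line to line.

A *polynomial with $K$ modes* is a product $\prod_{j\le K}(1-\rho_jz)$ with all $|\rho_j|\le1$. Two such polynomials are *$\delta$-close* if their modes can be matched within distance $\delta$. For a polynomial $b$, the norms $\|b\|_1$ and $\|b\|_2$ refer to its coefficients, and $\|b\|_\infty$ is its maximum modulus on the unit circle. Power series act on sequences by $(b\mathbf f)_t=\sum_jb_j\mathbf f_{t-j}$, with $\mathbf f_t=0$ for $t\le0$.

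**Lemma 1.** *Let $g,\tilde g$ be $\delta$-close, with $K$ modes each. The series $\tilde g/g-1$ has no constant term, and its coefficients up to degree $L$ have absolute sum at most $(1+\delta L)^K-1$.*

*Proof.* Multiply the identities $\frac{1-\tilde\rho z}{1-\rho z}=1+(\rho-\tilde\rho)\sum_{j\ge1}\rho^{j-1}z^j$. ∎

### 2.1 Lower bound, short horizons

**Lemma 2.** *Let $t_1<\dots<t_N$, and let $\mathbf f_1,\ldots,\mathbf f_N$ be tracks of one polynomial with $\|\mathbf f_i(t_i)\|\ge\epsilon$. Suppose that*

$$\Big\|\sum_{i:\,t_i>t}\sigma_i\mathbf f_i(t)\Big\|\le1\quad\text{for all }t\ge1\text{ and all signs }\sigma_i.\tag{2}$$

*Then every deterministic detector raises alarms at all the times $t_i$ on some normal stream. Every randomised detector raises at least $N/2$ of these alarms in expectation on some fixed normal stream.*

*Proof.* Take $\bar{\mathbf w}_t=\sum_i\sigma_i\mathbf f_i(t)$ and $\mathbf y_t=\sum_{i:\,t_i\le t}\sigma_i\mathbf f_i(t)$. This stream is normal by (2). Before time $t_i$ it depends only on $\sigma_1,\ldots,\sigma_{i-1}$. The two possible values of $\mathbf y_{t_i}$ are at least $2\epsilon$ apart, so one of them raises an alarm. Choose the signs successively in the deterministic case, and uniformly at random otherwise. ∎

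We use a form of the classical Jackson kernel. For an integer $l\ge1$, put

$$P_l(x)=x\Big(\frac{\sin l\psi}{l\sin\psi}\Big)^4,\qquad x=\cos^2\psi .$$

This is a polynomial of degree $2l-1$ with $P_l(1)=1$. For $0<x<1$,

$$0\le P_l(x)\le x,\qquad P_l(x)\le\frac{x}{l^4(1-x)^2}\le\frac1{(l^2\ln x)^2}.\tag{3}$$

Take $l=\lfloor k/2\rfloor$, a unit vector $\mathbf u$, and $t_i=i$. The sequences $\mathbf f_i(t)=\epsilon P_l(t/i)\mathbf u$, for $i\le N$, are tracks of $(1-z)^k$. Since $\ln(i/t)\ge(i-t)/N$ for $t<i$, the left side of (2) is at most $2\epsilon N^2/l^4$. Lemma 2 therefore applies when $N\le l^2/\sqrt{2\epsilon}$, and also when $N=1$. Hence in every dimension

$$m^*(k,n,T)\ge c\min\{T,k^2\}.\tag{4}$$

### 2.2 Lower bound, long horizons

The idea behind the extra logarithm is as follows. About $p$ random frequencies can hide a peak for $2^p$ steps, as in the power sums of Erdős and Rényi [8]. We show that they can hide $p$ peaks at once, in orthogonal directions. Giving each frequency multiplicity about $k/p$ renews this opportunity $(k/p)^2$ times per doubling of time. Over $p$ doublings this yields order $k^2$ alarms. Each frequency then turns out to be a tight cluster of eight, and the same modes serve again with $8p$ in place of $p$.

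For the construction, assume that $k$ exceeds a large constant. Let $\alpha=1/(5\epsilon+5)$, and let $A$ be a power of two such that $A\alpha^2$ exceeds a large absolute constant. Let $p_1$ be the least power of two with $2^{p_1}\ge k^{10}$, and put $p_j=8^{j-1}p_1$. Let $J$ be the number of indices $j$ with

$$p_j\le\min\{n,\ \sqrt k,\ \tfrac17\log_2T\}.\tag{5}$$

Build a forest with $Ap_j$ nodes at level $j\le J$, in which every non-leaf has eight children. Give the nodes independent increments $\xi_v$, uniform on $[0,2\pi]$ at level 1 and on $[0,2\pi2^{-p_j}]$ at level $j\ge2$. Let $\theta_v$ be the sum of the increments of $v$ and its ancestors. Define

$$\kappa_j(s)=\frac1{Ap_j}\sum_{v\text{ at level }j}\cos(\theta_vs),\qquad h_{j,i}=4^{p_j+i}\quad(1\le i\le p_j).$$

**Lemma 3.** *With positive probability, for all $j\le J$ and all integers $|s|\le2^{7p_j}$,*

$$\sum_{i:\ s+h_{j,i}\ge1}\kappa_j(s+h_{j,i})^2\le2\alpha^2 .$$

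*Proof.* For $v$ at level $j$ and an integer $s\ge4^{p_j}$, integration gives $|\mathbb Ee^{\mathrm i\xi_vs}|\le2^{-p_j}$. At level 1 this expectation vanishes for every integer $s\ge1$.

*Short lags.* Let $1\le s<4^{p_j}$. Let $j'$ be the largest index with $4^{p_{j'}}\le s$, or $j'=1$ if there is none. Then $j'\le j$ and $s<2^{16p_{j'}}$.

Condition on all increments outside level $j'$. Now $\kappa_j(s)$ is an average of $Ap_{j'}$ independent variables $\mathrm{Re}(c_ve^{\mathrm i\xi_vs})$ with $|c_v|\le1$. Their means have modulus at most $\alpha/2$. By Hoeffding's inequality,

$$\mathbb P(|\kappa_j(s)|>\alpha)\le2e^{-A\alpha^2p_{j'}/8}.$$

Each $j'$ arises from at most $J2^{16p_{j'}}\le2^{17p_{j'}}$ pairs $(j,s)$. So with probability above $1/2$, we have $|\kappa_j(s)|\le\alpha$ for all $j$ and all $1\le s<4^{p_j}$.

*Long lags.* Fix $j$ and $s$, write $p=p_j$, and let $I=\{i:s+h_{j,i}\ge4^p\}$. Fix a unit vector $u\in\mathbb R^I$ and condition on the levels before $j$. The variables

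$$Z_v=\sum_{i\in I}u_i\cos\big(\theta_v(s+h_{j,i})\big),\qquad v\text{ at level }j,$$

are independent, and $|\mathbb EZ_v|\le\sqrt p\,2^{-p}\le\alpha/4$. Moreover $|Z_v|\le|S|$, where $S=\sum_iu_ie^{\mathrm i4^i\omega}$ and $\omega=4^p\theta_v$ is uniform modulo $2\pi$.

We bound $S$ by the classical Riesz product argument. Each of the four sums $\pm\mathrm{Re}\,S\pm\mathrm{Im}\,S$ has the form $\sum_i\sqrt2u_i\cos(4^i\omega+\psi)$. We have $e^{xy}\le\cosh x+y\sinh x$ for $|y|\le1$, and no nonempty signed sum of distinct powers of 4 vanishes. Hence

$$\mathbb Ee^{|S|}\le4\prod_i\cosh(\sqrt2u_i)\le4e<11 .$$

For $0<\tau\le1$, the inequality $e^{\tau Z}\le1+\tau Z+\tau^2e^{|Z|}$ now gives $\mathbb Ee^{\tau Z_v}\le\exp(\tau\alpha/4+11\tau^2)$. Taking $\tau=\alpha/88$, the average of the $Z_v$ exceeds $\alpha/2$ with probability at most $e^{-A\alpha^2p/704}$.

Take a union bound over $j$, over $s$, and over a $\frac12$-net of at most $5^p$ unit vectors $u$. With probability above $1/2$, we get $\sum_{i\in I}\kappa_j(s+h_{j,i})^2\le\alpha^2$ in all cases.

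Finally, at most one index $i$ has $1\le s+h_{j,i}<4^p$, so the two estimates give the claim. ∎

**Theorem 1.** *For all $k\ge2$ and $n,T\ge1$,*

$$m^*(k,n,T)\ge c\min\Big\{T,\ k^2\ln\Big(2+\frac{\min\{n,k,\ln T\}}{\ln k}\Big)\Big\}.$$

*The same bound holds for the expected number of alarms of a randomised detector that knows the recurrence.*

*Proof.* By (5), the logarithm in the statement is at most $C(1+J)$. In view of (4), it suffices to force $cJk^2$ alarms when $k$ is large and $J\ge1$. Fix frequencies as in Lemma 3.

*The recurrence.* Let $k'$ be the largest power of two not exceeding $k$. The numbers $l_j=k'/(4Ap_j)$ are positive integers. Put

$$g_j(z)=\prod_{v\text{ at level }j}(1-2z\cos\theta_v+z^2)^{2l_j},\qquad a=g_J .$$

Each $g_j$ has $k'$ modes and is $13\cdot2^{-8p_j}$-close to $a$. Adding zero modes makes every track of $a$ a track of order $k$.

*The alarm times.* At level $j$ write $p=p_j$ and $l=l_j$. For each integer $0\le q\le pl^2/4$, *block* $q$ consists of the $p$ times

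$$t^*=\lceil2^{5p}e^{2q/l^2}\rceil+h_{j,i},\qquad1\le i\le p .$$

Since $h_{j,i}+1\le2^{5p}/l^2$, these satisfy

$$2q\le l^2\ln(t^*/2^{5p})\le2q+1,\qquad 2^{5p}\le t^*\le2^{7p}\le T.\tag{6}$$

All the times are distinct. Each level has at least $p^2l^2/4\ge ck^2$ of them, and there are at most $k^3$ in total.

*The tracks.* Let $\mathbf u_1,\ldots,\mathbf u_n$ be orthonormal. To the time $t^*$ attach

$$\tilde{\mathbf f}(t)=(\epsilon+1)\,P_l(t/t^*)\,\kappa_j(t^*-t)\,\mathbf u_i .$$

This is a track of $g_j$. Its norm is at most $\epsilon+1$ for $t\le t^*$, with equality at $t^*$.

The sequence $\mathbf f=(g_j/a)\tilde{\mathbf f}$ is a track of $a$, since $a\mathbf f=g_j\tilde{\mathbf f}$. By Lemma 1, for $t\le t^*$,

$$\|\mathbf f(t)-\tilde{\mathbf f}(t)\|\le(\epsilon+1)\big((1+13\cdot2^{-p})^k-1\big)\le Ck^{-9}.$$

So $\|\mathbf f(t^*)\|\ge\epsilon$. Also, replacing every $\mathbf f$ by $\tilde{\mathbf f}$ changes the left side of (2) by at most $Ck^{-6}$.

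*Verification of (2).* Fix $t$ earlier than the last alarm time. Suppose the first alarm time after $t$ lies in block $q$ of level $j$. By (3) and (6), a track from a later level has $\|\tilde{\mathbf f}(t)\|\le(\epsilon+1)t/t^*\le Ck^{-9}$. Together these contribute at most $Ck^{-6}$.

At level $j$, the factor $P_l(t/t^*)$ is at most 1 for the times $t^*>t$ of block $q$. It is at most $d^{-2}$ in block $q+d$, again by (3) and (6). Within a block the directions are orthogonal. By Lemma 3, level $j$ therefore contributes at most

$$(\epsilon+1)\sqrt2\,\alpha\Big(1+\sum_{d\ge1}d^{-2}\Big)<0.8,$$

whatever the signs. Thus (2) holds for large $k$, and Lemma 2 applies. ∎

### 2.3 Filters for a known recurrence

Put $\eta=\min\{1,(\epsilon-2)/4\}$. In this subsection all modes are nonzero.

An *$L$-filter* for $g$ is a polynomial multiple of $g$ of the form

$$b=1-\beta-\phi,\qquad\|\beta\|_1\le1+\eta,$$

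where $\beta$ and $\phi$ have degree at most $L$ and no constant term. Its *cost* is $L\|\phi\|_2^2$. If $g$ is real, taking real parts of the coefficients gives a real filter of no greater cost. In the detector, the margin will absorb the noise passed by $\beta$, and the noise passed by $\phi$ will be learned.

The first lemma gives filters of cost zero but exponential length. It is related to the structural lemma of [4], which writes a state as a small combination of past states.

**Lemma 4.** *There is a constant $C_0$ such that every polynomial with $r\ge1$ modes has a filter with $\phi=0$ and degree at most $e^{C_0r}$.*

*Proof.* Let the modes be $\zeta_1,\ldots,\zeta_r$. Work in $\mathbb C[x]$ modulo $\prod_i(x-\zeta_i)$, a real space of dimension $2r$. For $N\ge r$, let $B_N$ be the symmetric convex body $\{\sum_{j<N}c_jx^j:\sum|c_j|\le1\}$.

If $x^N\in(1+\eta)B_N$, reversing the coefficients of this relation gives the required filter, of degree at most $N$. Otherwise put $s=\eta/3$, so that $(1+s)/(1-s)\le1+\eta$. The set $(1-s)x^N+sB_N$ then lies in $B_{N+1}$ and misses $B_N$. Hence $\operatorname{vol}B_{N+1}\ge(1+s^{2r})\operatorname{vol}B_N$.

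On the other hand, Newton interpolation writes $x^j$ in the basis $\prod_{i\le d}(x-\zeta_i)$, $0\le d<r$, with coefficients of modulus at most $\binom jd$. Therefore $B_N\subset(2N)^rB_r$. If the first alternative fails at all indices from $r$ to $N-1$, then

$$(N-r)\ln(1+s^{2r})\le2r^2\ln(2N).$$

This is false for $N=\lfloor e^{C_0r}\rfloor$ when $C_0$ is large. ∎

The next lemma uses a device from Turán's power sum theory, due to Halász [9]; see also [10]. We give a construction because we also need the pointwise bound.

**Lemma 5.** *Let $g$ have between 1 and $K$ modes $\rho_j$, and put $\Delta(z)=\min_j|1-\rho_jz|$. For every integer $Y\ge2$, $g$ has a multiple $\Pi$ of degree at most $5K^2Y$ with $\Pi(0)=1$ and*

$$\|\Pi\|_\infty\le2,\qquad\|\Pi-1\|_2^2\le4/Y,\qquad\Delta(z)|\Pi(z)-1|\le4/Y\quad(|z|=1).$$

*Proof.* Let $M=KY$ and $\vartheta=1-1/M$. Define

$$R=\frac{1-z}{1-\vartheta z},\qquad S=\frac1M\sum_{j=0}^{M-1}z^j,\qquad F=z^{3M}S^2,\qquad H=R\Big(1-\frac F{F(1/\vartheta)}\Big).$$

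Then $H$ is a polynomial of degree at most $5M$, with $H(0)=1$ and $H(1)=0$. Also $F(1/\vartheta)\ge e^3>18$.

On the unit circle put $u=(M|1-\vartheta z|)^{-2}$, so that $|R|^2=(1-u)/\vartheta$. Since $|1-\vartheta z||S|\le3/M$, we have $|S|^2\le9u$. Consequently

$$|H|^2\le\frac{(1-u)(1+u/2)^2}\vartheta\le1+\frac2M,\qquad|(1-z)(H-1)|=|R|\,\Big|\frac zM+\frac{(1-z)F}{F(1/\vartheta)}\Big|\le\frac2M .$$

Both final bounds extend to the disc by the maximum principle.

Take $\Pi=\prod_jH(\rho_jz)$. This product and all its subproducts have squared modulus at most $e^{2/Y}$ on the circle. So $\|\Pi-1\|_2^2=\|\Pi\|_2^2-1\le4/Y$. Telescoping gives $|\Pi-1|\le2\sum_j|H(\rho_jz)-1|$, which yields the last claim. ∎

Modes that crowd around a few points can now be removed cheaply, however many they are.

**Lemma 6.** *Let $Y\ge X\ge2$ be integers with $e^{C_0r}\le X^{1/4}$. Suppose $g$ has at most $K$ modes, each within $1/X$ of one of at most $r$ selected modes $\zeta_i$. Then $g$ has a $6K^2Y$-filter $b=1-\beta-\phi$ with $\|b\|_\infty\le6$ and $\|\phi\|_2\le18X^{-1/4}Y^{-1/2}$.*

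*Proof.* Lemma 4 gives a multiple $b_0=1-\beta$ of $\prod_i(1-\zeta_iz)$ of degree at most $X^{1/4}$. Each quotient $b_0/(1-\zeta_iz)$ has at most $X^{1/4}$ coefficients, all of modulus at most $\|b_0\|_1\le3$. Hence $|b_0|\le3X^{1/4}(\Delta+1/X)$ on the circle.

Take $b=b_0\Pi$ and $\phi=b_0(1-\Pi)$, with $\Pi$ from Lemma 5. By Parseval's identity,

$$\|\phi\|_2\le3X^{1/4}\Big(\frac4Y+\frac2{X\sqrt Y}\Big)\le18X^{-1/4}Y^{-1/2}.\qquad∎$$

For the remaining modes we use least squares. Let $\lambda_N(g)$ be the least $\|\phi\|_2^2$ such that $\phi(0)=0$, $\deg\phi\le N$ and $g$ divides $1-\phi$. It is non-increasing in $N$.

**Lemma 7.** *Let $g$ have $d\le K$ modes, let $\nu>0$, and let $Q$ count the ordered pairs $(i,j)$, including $i=j$, with $|\rho_i-\rho_j|\le\nu$. For every integer $X\ge20$,*

$$\sum_{K^2X\le N<K^2X^2}\lambda_N(g)\le C\Big(\frac{K^2}X+\frac K{X\nu}+Q\ln X\Big).$$

*Proof.* As the value of a full-rank least squares problem, $\lambda_N$ is continuous in the modes. A small perturbation does not increase $Q$, so we may assume that the modes are distinct.

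Put $u_t=(\rho_i^t)_{i\le d}$ and $G_N=\sum_{0\le t<N}u_tu_t^*$. Divisibility means $\sum_{j=1}^N\phi_ju_{N-j}=u_N$. Hence

$$1+\lambda_N=1+u_N^*G_N^{-1}u_N=\det G_{N+1}/\det G_N .$$

Lemma 5 with $Y=4$ gives $\lambda_N\le1$ in our range, so $\lambda_N\le2\ln(1+\lambda_N)$. It therefore suffices to bound $\ln(\det G_{K^2X^2}/\det G_{K^2X})$.

For $0<x<1$ let $Z(x)=\sum_{t\ge0}x^tu_tu_t^*$. Set $x_0=1-8/(KX)$ and $x_1=1-1/(KX^3)$. We claim that

$$G_{K^2X^2}\preceq x_1^{-K^2X^2}Z(x_1),\qquad Z(x_0)\preceq2G_{K^2X}.\tag{7}$$

The first inequality is immediate. The second follows from the standard argument for Bernstein's inequality for rational functions, which we recall. For $v\in\mathbb C^d$, put $h_t=v^*u_t$ and $\sigma_i=\sqrt{x_0}\rho_i$, and define

$$F(z)=\sum_{t\ge0}x_0^{t/2}h_tz^t,\qquad B(z)=\prod_i\frac{z-\bar\sigma_i}{1-\sigma_iz}.$$

The function $F/B$ is a polynomial of degree less than $d$ divided by $\prod_i(z-\bar\sigma_i)$. On the circle it therefore has only negative frequencies. There $|B|=1$ and

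$$\frac{zB'}B=\sum_i\frac{1-|\sigma_i|^2}{|1-\sigma_iz|^2}\le\frac{4K}{1-x_0}=\frac{K^2X}2 .$$

Writing $\int$ for the mean over the circle,

$$\sum_tt\,x_0^t|h_t|^2=\int zF'\bar F=\int\frac{zB'}B|F|^2+\int z(F/B)'\,\overline{F/B}\le\frac{K^2X}2\sum_tx_0^t|h_t|^2 .$$

By Markov's inequality, the terms with $t<K^2X$ carry at least half of $\sum_tx_0^t|h_t|^2$. This proves (7).

Cauchy's determinant formula reads

$$\det Z(x)=x^{d(d-1)/2}\,\frac{\prod_{i<j}|\rho_i-\rho_j|^2}{\prod_{i,j}|1-x\rho_i\bar\rho_j|}.$$

Together with (7), it gives

$$\ln\frac{\det G_{K^2X^2}}{\det G_{K^2X}}\le d\ln2+\frac{2K^2}X+\frac{8K}X+\sum_{i,j}\ln\Big(1+\frac{8/(KX)}{|1-x_1\rho_i\bar\rho_j|}\Big).$$

Each denominator in the sum is at least $1-x_1$, and at least $|1-\rho_i\bar\rho_j|/2\ge|\rho_i-\rho_j|/2$. So each of the $Q$ close pairs contributes at most $\ln(1+8X^2)$, and every other pair at most $16/(KX\nu)$. Since $d\le Q$, the lemma follows. ∎

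**Theorem 2.** *There is an integer constant $C_1$ with the following property. Let $g$ have $K\ge2$ modes, and put $L_i=2^iC_1K^2$ for $i\ge0$. Then $g$ has $L_i$-filters whose costs satisfy $D_i\le CK^2$ and, for every $T\ge1$,*

$$\sum_{i:\,L_i\le T}D_i\le CK^2\ln\Big(2+\frac{\ln T}{\ln K}\Big).$$

*Proof.* Let $X_0\ge\max\{20,e^{4C_0}\}$ be a power of two, and take $C_1=14X_0$. For $X=X_0,X_0^2,X_0^4,\ldots$, *epoch $X$* consists of the lengths $7K^2Y$ with $Y$ a power of two and $X<Y\le X^2$. The epochs partition the lengths $L_i$. In epoch $X$ put

$$r=\lfloor\ln X/(4C_0)\rfloor\ge1,\qquad\nu=1/\max\{K,X\}.$$

*Grouping the modes.* Repeatedly select a remaining mode with the most remaining modes within distance $\nu$, itself included, and remove these as a group. Break ties by a fixed order. The group sizes satisfy $k_1\ge k_2\ge\cdots$ and sum to $K$. Thus $jk_j\le K$, and

$$\sum_jjk_j^2\le K^2.\tag{8}$$

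Write $g=g_1g_2$, where $g_1$ carries the first $r$ groups. A mode in group $j$ is within $\nu$ of at most $k_j$ modes in groups $j,j+1,\ldots$. So $g_2$ has $Q\le2\sum_{j>r}k_j^2$.

*One epoch.* For each $Y$, take the filter $b_1=1-\beta-\phi_1$ for $g_1$ from Lemma 6. Take also the multiple $1-\phi_2$ of $g_2$ that attains $\lambda_{K^2Y}(g_2)$. Their product is a $7K^2Y$-filter for $g$, with $\phi=\phi_1+b_1\phi_2$. Its cost is at most

$$CK^2X^{-1/2}+CK^2Y\lambda_{K^2Y}(g_2).$$

By monotonicity, $K^2Y\lambda_{K^2Y}\le2\sum_{K^2Y/2\le N<K^2Y}\lambda_N$. Lemma 7 now bounds the total cost of the epoch by

$$C\Big(\frac{K^2\ln X}{\sqrt X}+\frac{K\max\{K,X\}}X+r\sum_{j>r}k_j^2\Big).\tag{9}$$

By (8), this is at most $CK^2$.

*Summing the epochs.* All epochs with $X\le K$ have the same $\nu$, and hence the same groups. From one epoch to the next, $r$ at least doubles. Over these epochs the last term of (9) therefore sums to at most $2\sum_jjk_j^2\le2K^2$. The other two terms sum to at most $CK^2$.

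It remains to count the epochs with $K<X\le T$. If there are any, their number is at most $1+\log_2(\ln T/\ln K)$. ∎

### 2.4 Realisable case, unknown recurrence

Put $K=2k$, and let $L_*$ be the first of the lengths $L_i$ that is at least $e^{C_0K}$. Then $L_*\le e^{Ck}$.

Divide the times after $L_0$ into *periods*: the intervals $(L,2L]$ for $L=L_i<L_*$, and a last period $(L_*,\infty)$ with $L=L_*$. To a real polynomial with $K$ nonzero modes, assign a real $L$-filter in each period. Use Theorem 2 in the finite periods, and Lemma 4, with $\phi=0$, in the last.

All these filters satisfy $\|b\|_1\le3+\sqrt L\|\phi\|_2\le CK$. We can therefore choose $\delta\in[e^{-Ck},1]$ so that for all of them

$$2\|b\|_1\big((1+\delta L_*)^K-1\big)\le\eta.\tag{10}$$

Let $\mathcal A$ be a set of real polynomials with $k$ nonzero modes, such that every real polynomial with $k$ modes is $\delta$-close to a member. Rounding real modes and conjugate pairs separately gives such a set with $|\mathcal A|\le(C/\delta)^{2k}$. Thus $\ln|\mathcal A|\le Ck^2$.

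Each $a_0\in\mathcal A$ is an *expert*. It uses the filters $1-\beta-\phi$ assigned to $a_0^2$, and its weight starts at 1. It also keeps estimates $\hat{\mathbf e}_s$ of the noise, which are reset to zero at the start of each period.

> **Algorithm 2: Tracking FADO.** Use centre $0$ up to time $L_0$. For each $t>L_0$:
> 1. Each expert $a_0$ picks a track $\mathbf w'$ of a polynomial $a'$ that is $\delta$-close to $a_0$, such that $\mathbf e'_s=\mathbf y_s-\mathbf w'_s$ has norm at most 1 for all $s<t$. If there is none, it takes $\mathbf w'=0$. It proposes
> $$\mathbf p=\mathbf w'_t+((\beta+\phi)\mathbf e')_t-(\phi\hat{\mathbf e})_t .$$
> 2. Let $\mathbf w_{t-1}$ minimise the weighted sum of distances to the proposals. Receive $\mathbf y_t$, and raise an alarm if $\|\mathbf y_t-\mathbf w_{t-1}\|\ge\epsilon$.
> 3. An expert *errs* if $\|\mathbf y_t-\mathbf p\|\ge2+3\eta$. It then halves its weight. If $\phi\ne0$, it also sets $\mathbf v=(\mathbf y_t-\mathbf p)/\|\mathbf y_t-\mathbf p\|$ and updates
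> $$\hat{\mathbf e}_{t-j}\leftarrow\hat{\mathbf e}_{t-j}-\eta\,\phi_j\mathbf v/\|\phi\|_2^2,\qquad1\le j\le L .$$

Step 3 is the unit-direction update of FADO, applied to the past noise. The weighting is that of Littlestone and Warmuth [11], and the property of the geometric median used below appears in Minsker [12].

**Theorem 3.** *Let $k\ge2$. On every normal stream, in every dimension and for every $T$, the number of alarms raised by Algorithm 2 up to time $T$ is at most*

$$Ck^2\ln\Big(2+\frac{\min\{k,\ln T\}}{\ln k}\Big).$$

The detector needs only $k$, $\epsilon$ and $\mu$. Together with Theorem 1 and the trivial bound $T$, this establishes (1).

*Proof.* Write $\mathbf y_t=\bar{\mathbf w}_t+\mathbf e_t$, where $\bar{\mathbf w}$ is a track of $a$ and $\|\mathbf e_t\|\le1$. Fix an expert $a_0$ that is $\delta$-close to $a$. For this expert a track as in step 1 always exists, since $\bar{\mathbf w}$ is one.

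*The choice of track matters little.* At time $t$, put $\mathbf d=\mathbf e'-\mathbf e=\bar{\mathbf w}-\mathbf w'$. Then $\|\mathbf d_s\|\le2$ for $s<t$, and $(aa'\mathbf d)_s=0$ for $s>K$.

Write the current filter as $b=a_0^2q$, with $\deg q\le L-K$. As $t>L$, we have $(aa'q\,\mathbf d)_t=0$. The polynomial $b-aa'q=b(1-aa'/a_0^2)$ has degree at most $L$ and no constant term. Lemma 1 and (10) therefore give $\|(b\mathbf d)_t\|\le\eta$.

*Errors of this expert.* By the definition of $\mathbf p$,

$$\mathbf y_t-\mathbf p=(b\mathbf e')_t+(\phi\hat{\mathbf e})_t=\big[\mathbf e_t-(\beta\mathbf e)_t+(b\mathbf d)_t\big]+\big(\phi(\hat{\mathbf e}-\mathbf e)\big)_t .$$

The bracket has norm at most $2+2\eta$. So an error implies $\mathbf v^\top(\phi(\hat{\mathbf e}-\mathbf e))_t\ge\eta$. In particular there are no errors when $\phi=0$, and hence none in the last period.

In a period $(L,2L]$, the quantity $\sum_{s\le2L}\|\hat{\mathbf e}_s-\mathbf e_s\|^2$ starts at no more than $2L$. Expanding the square shows that each update lowers it by at least $\eta^2/\|\phi\|_2^2$. The expert thus errs at most $2L\|\phi\|_2^2/\eta^2$ times in the period. By Theorem 2, its number $E$ of errors up to time $T$ satisfies

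$$E\le Ck^2\ln\Big(2+\frac{\ln\min\{T,L_*\}}{\ln K}\Big).$$

*Alarms.* Put $\gamma=\sqrt{1-(2+3\eta)^2/\epsilon^2}>0$, and suppose an alarm is raised at a time $t>L_0$. Start moving $\mathbf w_{t-1}$ towards $\mathbf y_t$ at unit speed. The distance to each proposal within $2+3\eta$ of $\mathbf y_t$ initially falls at rate at least $\gamma$. The distance to any other proposal rises at rate at most 1.

Since $\mathbf w_{t-1}$ is a minimiser, the erring experts hold at least a fraction $\gamma/(1+\gamma)\ge\gamma/2$ of the weight. Each alarm therefore multiplies the total weight by at most $1-\gamma/4$. If there are $m$ such alarms up to time $T$, then

$$2^{-E}\le|\mathcal A|(1-\gamma/4)^m .$$

The total number of alarms is thus at most $L_0+(4/\gamma)(\ln|\mathcal A|+E)$. Since $L_0$ and $\ln|\mathcal A|$ are at most $Ck^2$, and $\ln L_*\le Ck$, the theorem follows. ∎

## 3 Case study: Polynomial Trends

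Polynomial trends are the hardest signals, in order of magnitude, for one-sided filters measured in $\ell_2$ [7]. They are not the hardest here. Include $(1-z)^k$ in $\mathcal A$. Its modes form a single group in the proof of Theorem 2, so $g_2=1$ and only the first term of (9) is present. That term sums to $O(k^2)$ over all epochs. Algorithm 2 thus raises $O(k^2)$ alarms in total on trends of degree less than $k$, which matches (4).

Linear trends also show why a large margin was assumed. Suppose $\mu<\epsilon/2$, so that $\epsilon<2$ after rescaling. Put $\tau=1-\epsilon/2$, and take $t_i=R^i$ for an integer $R\ge1+1/\tau$. Use the stream of Lemma 2 with $f_i(t)=(1-\tau)t/t_i$, and add $\sigma_i(1-\tau)$ at time $t_i$. The noise is still at most 1, and the two possible values of $y_{t_i}$ are $2\epsilon$ apart. So no bound independent of $T$ exists for such margins.

## 4 Conclusions

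For margins above half the radius, the dimension-free guarantee of FADO extends to every centre that follows a non-explosive recurrence of order $k$. Formula (1) gives the exact order of the price at every horizon. Neither randomisation nor knowledge of the recurrence lowers it by more than a constant factor.

Several questions remain open. For a fixed dimension, the bounds match at horizons polynomial in $k$, but differ by up to a factor $\ln k$ beyond them. The dependence of the constants on $\mu/\epsilon$ has not been optimised. The analysis covers normal streams only, and does not account for faults that disturb the learning. Finally, Algorithm 2 uses $e^{O(k^2)}$ experts, and we do not know whether an efficient detector attains (1).
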